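# Exact $k$-means with precomputed sums: nearly tight bounds on the number of additions

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-based $k$-means algorithms save work by storing the sums of groups of points. We determine how far this idea can go. Take $N$ points with $O(\log N)$-bit coordinates in fixed dimension $d\ge3$, and let $c$ bound the expansion constant of the $k$ centroids together with any one data point. For algorithms that form cluster sums by addition from a store of any polynomial size, the optimal worst-case cost per Lloyd iteration is
$$\tilde\Theta\big(\min\{N,\ k\,c^{\lceil d/2\rceil-1}\}\big).$$
The lower bound holds on average over $\Theta(N/k)$ consecutive iterations of one run, started from adversarial centroids. It allows every intermediate sum to be reused, and the data and the centroids each have bounded expansion constant. In $\mathbb R^3$, $k=\Theta(\sqrt N)$ clusters already force $\Omega(N/\log^2N)$ additions per iteration. This three-dimensional bound survives subtraction if only stored sums and finished cluster sums are reused. We also show that the best single tree needs $\tilde\Theta(\min\{N,kN^{1-1/d}\})$ node sums in the worst case, in expectation over a random choice of tree.

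## 1 Introduction

Given a dataset $S$ of $N$ points and a set $C$ of $k$ centroids, a Lloyd iteration has two steps:

1. Give every point to its nearest centroid, its *owner*.
2. Move every centroid to the mean of the points it owns.

Done directly, this takes $O(kN)$ time. Curtin (2016) builds trees on both $S$ and $C$ and states the bound
$$O\big(c_k^4c_{qk}^5(N+i_t)+c_k^9k\log k\big),$$
where $c_k$ and $c_{qk}$ are expansion constants and $i_t$ is the imbalance of the data tree. His analysis leaves out two features of his algorithm: a node with one owner is handled as a unit, and nodes whose owner cannot change are skipped. He proposes their analysis as future work.

The output of an iteration is only $k$ vectors, so these features might remove the term $N$. We find the limit of what they, or any polynomial collection of stored sums, can achieve. Throughout, $d$ is fixed, $h=\lceil d/2\rceil$, and tildes hide powers of $\log N$.

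| Result | Memory | Cost per iteration |
|---|---|---|
| Theorem 1, lower bound | any polynomial | $\tilde\Omega(\min\{N,kc_{qk}^{h-1}\})$ additions |
| Theorem 2, lower bound with subtraction | any polynomial | $\tilde\Omega(\min\{N,kc_{qk}\})$ terms |
| Theorem 3, algorithm | polynomial | $\tilde O(kc_{qk}^{h-1})$ time |
| Theorem 4, best random tree | $O(N)$ | $\tilde\Theta(\min\{N,kN^{1-1/d}\})$ node sums |

*Table 1: Worst-case bounds for $d\ge3$, in the models of Section 3.*

The main contribution is Theorem 1, which has four notable properties.

- **Consecutive iterations.** Lloyd's algorithm produces the hard centroid sets itself, one after another. Keeping sums from earlier iterations does not avoid the bound.
- **Any store.** The stored sets need not form a tree, and there may be $N^{100}$ of them.
- **Low intrinsic dimension.** The data and the centroids each have expansion constant $O(1)$. Only their joint constant $c_{qk}$ grows.
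- **Tightness.** The exponent $h-1$ is attained. It depends on the ambient dimension, unlike the exponents in Curtin's bound.

Section 2 reviews earlier work and Section 3 defines the models. Sections 4 and 5 build the hard instance, Section 6 gives the theorems, and Section 7 concludes. The appendix contains the remaining proofs.

## 2 Scaling $k$-means below $N$

Pelleg and Moore (1999), Kanungo et al. (2002) and Curtin (2016) add the stored sum of a tree node to a cluster in one step. Elkan (2003) and Hamerly (2010) carry distance bounds between iterations, and Hamerly also updates each cluster sum using only the points that moved. Elkin and Kurlin (2022) identify gaps in earlier cover tree analyses. Nothing below depends on those analyses.

Counting additions of stored sums is the semigroup model of range searching (Fredman, 1981). The closest earlier lower bound is due to Chazelle (1989): with $m$ stored sums, a simplex query can require $\Omega(N/(m^{1/d}\log N))$ of them. That bound vanishes at $m=N^d$, and its queries are chosen freely rather than generated by an iteration.

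A Voronoi diagram of $k$ sites can have $\Theta(k^h)$ faces (Klee, 1980; Seidel, 1987). Our instance starts from a classical example of this, with sites on orthogonal circles and an axis. A large diagram alone does not give our result. The sites must also be the means of their cells, and they must keep moving in a pattern that defeats reuse.

Lloyd's algorithm can run slowly (Har-Peled and Sadri, 2005; Vattani, 2011) and can simulate computation (Roughgarden and Wang, 2016). Our clocks are chain reactions on a line in the spirit of Har-Peled and Sadri. These papers do not bound the cost per iteration, nor do recent lower bounds for optimizing the $k$-means objective (Cohen-Addad et al., 2026). To control reuse, we adapt the rectangle-counting argument for monotone circuits of Nechiporuk (1969), Mehlhorn (1979) and Pippenger (1980).

## 3 Summation schemes

The *expansion constant* of a finite set $X$ is the least $c\ge2$ such that $|B_X(x,2R)|\le c|B_X(x,R)|$ for all $x\in X$ and $R>0$, where balls are closed. As in Curtin's paper, $c_q$ is the constant of $S$, $c_k$ is that of $C$, and $c_{qk}$ is the maximum of $c_k$ and the constants of the sets $C\cup\{p\}$, $p\in S$. Ties go to the centroid of lowest index. Hidden constants depend only on $d$.

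A *store* is a family of $m\ge N$ subsets of $S$, including all singletons, whose sums are free. It may depend on $S$ but not on the initial centroids. As usual in range searching, sums are formal, so numerical coincidences among the points cannot be exploited. Finding owners is free, and a scheme may know the whole run once it is given the initial centroids.

An **additive scheme** starts with the stored sets available. One addition forms the union of two disjoint available sets, which then stays available forever. Every cluster of every iteration must become available. The cost is the number of additions plus the number of clusters output. Curtin's `UpdateCentroids()` is such a scheme for every choice of tree, traversal and pruning rule.

A **linear scheme** writes the incidence vector of each cluster as a real linear combination of those of stored sets and previously output clusters. The cost is the number of terms. This covers updating an old sum by adding the points or nodes that arrive and subtracting those that leave.

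A **hierarchy** is a store in which any two sets are nested or disjoint, like the descendant sets of a $kd$-tree or cover tree. Its cost for $C$ is the least number of its sets that partition $S$ with each set inside one cluster.

## 4 Construction strategies

Fix $h\ge2$ and integers $n\ge2$ and $w\ge1$. For a sufficiently small constant $\kappa>0$, put
$$T=wn^{h-1},\qquad \lambda=\frac1{16n^2},\qquad \epsilon=\kappa\lambda T^{-3},\qquad \epsilon_a=\epsilon/a.$$
View $\mathbb R^{2h-1}$ as $h-1$ planes, indexed by $a$, followed by one axis. If $d=2h$, append a zero coordinate.

**Strategy one: put the data where centroids tie.** For $j\in\mathbb Z_{2n}$, let $v_j=(\cos\frac{\pi j}n,\sin\frac{\pi j}n)$, and let $u_j$ be $v_j$ rotated counterclockwise by a right angle. Let $Z$ consist of $n$ equally spaced reals with mean $0$ and mean square $1$. They lie in $[-\sqrt3,\sqrt3]$ and have spacing $\sqrt{12/(n^2-1)}$.

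Put $\rho(z)=(1+z^2)/2$. On $Z$, this function has mean $1$ and values in $[\frac12,2]$. For $\mathbf j\in\mathbb Z_{2n}^{h-1}$, $\mathbf s\in\{\pm1\}^{h-1}$ and $z\in Z$, place $w$ *surface points* at
$$p(\mathbf j,\mathbf s,z)=\Big(\big(\rho(z)v_{j_a}+s_a\epsilon_au_{j_a}\big)_{a=1}^{h-1},\ z\Big).$$
In $\mathbb R^3$, these points lie along the surface equidistant from the unit circle and its axis.

There is an *axis centroid* $o_z=(0,\dots,0,z)$ for each $z\in Z$. The *track* $(a,j)$ is the line $\{v_j+\alpha u_j\}$ in plane $a$, with all other coordinates zero. We call $\alpha$ the *position* on the track. Each track carries a *middle centroid* at position $b_{a,j}\epsilon_a$, where $b_{a,j}\in\{\pm1\}$ is its *bit*.

We will keep $b_{a,j+n}=b_{a,j}$. It turns out that the middle centroid then owns
$$W_a=wn(2n)^{a-1}(4n)^{h-1-a}=\Theta(T)$$
surface points, whatever the bits are, and is exactly their mean.

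**Strategy two: give every track a clock.** Define
$$\sigma_i=\sqrt{2i+1},\qquad \mu_i=\sigma_i/i,\qquad x_i=\sigma_i-\sigma_{i-1}.$$
On the positive side of each track, put $T$ *ballast points* equally spaced from $0.9\lambda\mu_T$ to $1.1\lambda\mu_T$. Also put a *tick* at $\lambda x_i$ for each $T<i\le3T$. Mirror these points on the negative side. Each side has one *outer centroid*.

The positive ballast and ticks of index at most $i$ have mean $\lambda\mu_i$. The numbers satisfy $x_i<\mu_i/2<x_{i-1}$, so each outer centroid will pass one tick to the middle centroid per iteration.

**Strategy three: let the ticks write the bits.** Give the track a *tape* $\beta_T,\dots,\beta_{3T}\in\{\pm1\}$. Put $E_{3T+1}=0$, and define $E_i$ for $T<i\le3T$ by
$$W_a\beta_i\epsilon_a+E_i=\big(W_a+2(3T-i+1)\big)\beta_{i-1}\epsilon_a. \tag{1}$$
Shift the positive tick $i$ along the track by $E_i-E_{i+1}$. This shift is $O(T\epsilon)$, too small to disturb the clock.

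A track is in *state* $i$ if its bit is $\beta_i$ and each outer centroid is the mean of the ballast and the ticks of index at most $i$ on its side. Equation (1) is designed so that state $i$ is followed by state $i-1$.

## 5 The hard $k$-means instance

Take $g\ge1$ copies of the construction, translated along the axis by consecutive multiples of $10h$. Then
$$N=\big(4^{h-1}+12(h-1)\big)gnT,\qquad k=(6h-5)gn.$$
In particular, $N\ge4hnT$.

The tracks $(a,j)$ and $(a,j+n)$ of all copies form one *switch* and always behave alike. There are $(h-1)n$ switches. For $0\le t<T$, we choose a vector $\gamma(t)$ with one sign $\gamma_e(t)$ for each switch $e$. Logarithms are base two.

**Lemma 1.** *Let $L_0=\lceil\log N\rceil$ and $D_0=\lfloor n/(10\log N)\rfloor$. The signs can be chosen so that:*

*(a) There are no $L_0$ switches and $L_0$ times such that each of those switches has constant sign over those times.*

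*(b) If $h=2$, every nontrivial linear combination of at most $D_0$ of the vectors $\gamma(t)$ has more than $n/10$ nonzero entries.*

*Proof.* Choose the signs independently and uniformly. Part (a) fails with probability at most
$$(hnT)^{L_0}2^{-L_0(L_0-1)}\le2^{-L_0}\le\tfrac14.$$

For (b) we may assume $D_0\ge1$, so $n\ge10$. If it fails, some $D_0$ vectors become dependent after deleting some $\lfloor n/10\rfloor$ coordinates. There are at most $T^{D_0}2^{0.47n}$ such choices. An $i$-dimensional subspace contains at most $2^i$ sign vectors, so each choice is dependent with probability at most $2^{D_0-0.9n}$. Since $2T\le N$, the total is at most $2^{-0.33n}<\frac14$. ∎

Give the tracks of switch $e$ the tape
$$\beta_{3T-t}=\gamma_e(t),\qquad \beta_{2T-t}=-\gamma_e(t)\qquad(0\le t<T),$$
with $\beta_T=1$. This fixes the dataset.

For the initial centroids, draw independent uniform signs $r_e$. Start switch $e$ in state $3T$ if $r_e=1$, and in state $2T$ otherwise. Its bit in iteration $t$ will be $r_e\gamma_e(t)$. The signs $r$ will defeat the store, and the signs $\gamma$ will defeat reuse.

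Finally, spread each group of $w$ coincident points into a progression of step $\zeta=\epsilon^3/w$ along the first coordinate. Round all points and initial centroids to a grid of pitch $\zeta/(100h)$. In units of that pitch, the data are distinct integer points with $O(\log N)$-bit coordinates. We keep the unscaled units in the proofs.

**Lemma 2.** *For every $r$ and every $0\le t<T$, the centroids at the start of iteration $t$ are within $O(\epsilon^3)$ of the unrounded configuration in which every state has dropped by $t$. In each copy, the axis centroid at height $z$ owns exactly the set*
$$K(t,z)=\{\text{points at }p(\mathbf j,\mathbf s,z):\ s_a=-r_{e}\gamma_{e}(t)\text{ for all }a,\text{ where }e\text{ is the switch of }(a,j_a)\}.$$

**Lemma 3.** *The dataset has $c_q=O(1)$. In each of these $T$ iterations, $c_k=O(1)$ and $c_{qk}=O(n)$.*

The proofs are in Appendices A.1 and A.2. We call the sets $K(t,z)$ *axis clusters*. There are $gnT$ of them over the run, each with $w(2n)^{h-1}$ points.

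## 6 Theoretical results

**Theorem 1.** *Fix $d\ge3$, and let $2\le c\le k_0\le N_0$. There is a set of $N=\Theta(N_0)$ distinct points in $\mathbb Z^d$ with $O(\log N)$-bit coordinates, a distribution on sets of $k=\Theta(k_0)$ initial centroids, and a number $T=\Theta(N/k)$ with the following properties. Throughout the first $T$ iterations, $c_q,c_k=O(1)$ and $c_{qk}=O(c)$. For every store of size $m$, with probability at least $1-1/N$, every additive scheme for these iterations costs*
$$\Omega\left(\frac{T\cdot\min\{N,\ kc^{h-1}\}}{\log N\,\log^{h-1}m}\right).$$

*Proof.* Use the instance of Section 5 with
$$n=\max\Big\{2,\big\lfloor\min\{c,(N_0/k_0)^{1/(h-1)}\}\big\rfloor\Big\},\qquad g=\Big\lceil \frac{k_0}n\Big\rceil,\qquad w=\Big\lceil\frac{N_0}{k_0n^{h-1}}\Big\rceil.$$
The sizes are as claimed, and $gn^h=\Theta(\min\{N,kc^{h-1}\})$. Lemma 3 gives the expansion constants.

A set $G$ of surface points *involves* the switch of $(a,j)$ if some point of $G$ has $j_a=j$. Call $G$ *large* if it involves at least $L=\lceil3\log m\rceil$ switches. By Lemma 2, if $G$ lies in an axis cluster at time $t$, then $G$ alone determines $r_e\gamma_e(t)$ for every switch $e$ that it involves. This has two consequences.

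First, a fixed large set lies in an axis cluster at a fixed time with probability at most $2^{-L}$. Except with probability $mT2^{-L}\le1/N$, therefore, no large stored set ever lies in an axis cluster. Assume this from now on.

Second, every large set lies in fewer than $L_0$ axis clusters over the whole run. Indeed, it lies in at most one at each time, and each switch that it involves has the same sign $\gamma_e$ at all such times. Since $L\ge L_0$, Lemma 1(a) applies.

Now take an axis cluster $K$. If it is large, it is not stored, so replace it by the two sets from which it was first formed. Repeat this on every large part. The result is a binary tree whose leaves partition $K$ and are not large. Its internal nodes are distinct large sets, each formed by an addition.

In a leaf, each index $j_a$ takes fewer than $2L$ values. Within $K$, the vector $\mathbf j$ determines the location. So a leaf has at most $w(2L)^{h-1}$ points, and the tree has at least $(n/L)^{h-1}-1$ internal nodes.

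Each addition appears in fewer than $L_0$ of these trees. Counting the outputs as well, the cost is at least
$$gnT+\frac{gnT\big((n/L)^{h-1}-1\big)}{L_0}\ \ge\ \frac{Tgn^h}{L_0L^{h-1}}.\qquad∎$$

For $d=3$ and $g=w=1$, the instance has $16n^2$ points and $7n$ centroids. With any polynomial store, its first $n$ iterations need $\Omega(n^3/\log^2n)$ additions. Adding up every cluster from scratch needs $O(n^3)$.

The theorem also rules out a dimension-free sublinear bound. Suppose additive schemes with polynomial stores achieved cost $f(d,c_q,c_k)(kc_{qk})^AN^{1-\delta}$ per iteration, with $f$ nondecreasing and $A,\delta>0$ independent of $d$. Taking $g=w=1$ gives $kc_{qk}=O(N^{2/h})$, a contradiction once $h>2A/\delta$.

Next we allow subtraction.

**Theorem 2.** *Take the instance of Theorem 1 for $d=3$. For every store of size $m$, with probability at least $1-1/N$, every linear scheme costs $\Omega(\min\{N,kc\}/\log m)$ in each of the first $T$ iterations.*

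*Proof.* Put $D=\lfloor n/(100\log m)\rfloor\le D_0$. It suffices to show that every axis cluster needs at least $\max\{1,D\}$ terms, so assume $D\ge1$.

Fix a copy, a height $z$ and a time $t$. Restrict all incidence vectors to $n$ points, one from each location $p(j,+1,z)$ with $0\le j<n$. Then $K(t',z)$ becomes $(\mathbf 1-r\circ\gamma(t'))/2$, where $\circ$ is the entrywise product. Every other cluster becomes zero or the restriction of a singleton.

An expression for $K(t,z)$ with fewer than $D$ terms therefore gives an identity
$$r\circ y=y'.$$
Here $y$ is a combination of at most $D$ of the vectors $\gamma(t')$, with coefficient $1$ on $\gamma(t)$. The vector $y'$ is a combination of $\mathbf 1$ and fewer than $D$ restricted stored sets.

The vectors in a subspace of $\mathbb R^n$ of dimension at most $D$ have at most $(2n+1)^D$ sign patterns in $\{-,0,+\}^n$. This follows from the bound $\sum_{i\le D}2^i\binom ni$ on the number of faces of a hyperplane arrangement. Since $T,\,2n+1\le m$, each of $y$ and $y'$ has at most $m^{2D}$ possible patterns, from lists that do not depend on $r$.

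By Lemma 1(b), a pair of patterns determines more than $n/10$ entries of $r$. So the identity holds with probability at most $m^{4D}2^{-n/10}\le m^{-6}$. A union bound over the $gnT\le m$ axis clusters completes the proof. ∎

The next result matches Theorem 1 in every dimension, and Theorem 2 in dimensions three and four, up to logarithmic factors. When $N$ is smaller than its bound, direct summation gives the match.

**Theorem 3.** *Fix $d\ge3$. Any $N$ distinct points in $\mathbb Z^d$ with $O(\log N)$-bit coordinates can be preprocessed in polynomial time and space so that, given $k\le N$ distinct centroids, the next centroids are computed in $O(kc_{qk}^{h-1}\log^2N)$ time with unit-cost arithmetic. Each cluster sum is obtained by adding stored sums of disjoint sets.*

The proof is in Appendix A.3. This time bound includes all geometric searching. In the plane, the same standard tools give $O(k\log N)$ time with no assumption on the centroids, so the obstruction first appears in dimension three.

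Lastly, we consider a single tree, with no restriction on the centroids.

**Theorem 4.** *Fix $d\ge2$.*

*(a) For the grid $S=\{1,\dots,n\}^d$ and each $k\ge2$, there is a distribution on sets of $k$ centroids under which every hierarchy has expected cost $\Omega(\min\{N,kN^{1-1/d}\})$.*

*(b) Every set of $N\ge2$ points in $\mathbb R^d$ has a random hierarchy whose expected cost is $O(\min\{N,kN^{1-1/d}\log N\})$ for every $k$ and every fixed set of $k$ centroids.*

The proof is in Appendix A.4. Part (a) is the usual grid argument, and the new content is that it is tight. Applying the spanning trees of Chazelle and Welzl (1989) to all bisectors would give $k^2$ in place of $k$. Part (b) is an existence statement and does not bound the time to build or search the tree.

## 7 Conclusion and future directions

For unrestricted centroids in fixed dimension, stored sums stop giving a polynomial saving over $N$ at two thresholds. One tree stops at $k\approx N^{1/d}$, and additive schemes with polynomial stores stop at $k\approx N^{1/\lceil d/2\rceil}$. The second threshold holds along an actual run on data of bounded expansion. Beyond it, no analysis of pruning or coalescing can make Curtin's algorithm polynomially sublinear assuming only that $c_q$ and $c_k$ are bounded.

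Three questions remain. Our lower bounds do not cover algorithms that both subtract and share intermediate sums. Our initial centroids are adversarial, and random seeding may behave better. Finally, we have not determined the tradeoff between linear and large polynomial memory.

## A Supplementary material

### A.1 Correctness of the run

We prove Lemma 2, first without spreading or rounding. Each copy lies within $2h$ of its own origin. Distances are thus at most $4h$ inside a copy and at least $6h$ between copies, so it suffices to treat one copy.

Suppose the axis centroids are at the points $o_z$, every track is in a state greater than $T$, and antipodal tracks agree. We show that one iteration fixes the axis centroids and lowers every state by one. For small $\kappa$, all points and centroids on a track have $|\alpha|\le2\lambda$, and outer centroids have $|\alpha|\ge3\epsilon$.

**Owners of surface points.** For $p=p(\mathbf j,\mathbf s,z)$, the owner is the centroid $y$ minimizing the score
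$$\phi(y)=\|y\|^2-2\langle p,y\rangle+z^2.$$
We have $\phi(o_{z'})=(z-z')^2$. Since $2\rho(z)=1+z^2$, a centroid at position $\alpha$ on track $(a,j_a)$ has score
$$\alpha^2-2s_a\epsilon_a\alpha.$$
For the middle centroid, this is $-\epsilon_a^2$ if $s_a=b_{a,j_a}$, and $3\epsilon_a^2$ otherwise. For an outer centroid, it is at least $3\epsilon^2$. On a track $(a,j)$ with $j\ne j_a$, the score is at least
$$2\rho(z)\Big(1-\cos\frac\pi n\Big)-4|\alpha|-4\epsilon\ \ge\ \frac1{n^2}.$$

So $p$ belongs to the middle centroid of $(a,j_a)$ for the least $a$ with $s_a=b_{a,j_a}$. If there is no such $a$, it belongs to $o_z$. The owner wins by $\Omega(\epsilon^2)$ in squared distance.

**Means of surface points.** The set owned by $o_z$ is invariant under each map $j_a\mapsto j_a+n$, which negates the coordinates in plane $a$. Its mean is therefore $o_z$.

The middle centroid of $(a,j)$ owns points at all $n$ heights. At each height, it allows $2n$ pairs $(j_{a'},s_{a'})$ for each $a'<a$, and all $4n$ pairs for each $a'>a$. This gives $W_a$ points. The other planes average to zero by the same symmetry, and the heights average to zero. Plane $a$ averages to $v_j+b_{a,j}\epsilon_au_j$ because $\rho$ has mean $1$. So these points have the middle centroid as their mean.

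**Owners of clock points.** A clock point is within $4\lambda$ of the centroids on its track, and at least $2/n-4\lambda$ from all others. Only three centroids compete for it. In state $i$, their boundaries are at $\pm\lambda\mu_i/2+O(T\epsilon)$.

Direct calculation gives
$$\frac{\mu_i}2-x_i=\frac{\sqrt{2i-1}\,\big(2i-\sqrt{4i^2-1}\big)}{2i}\ \ge\ \frac{\sqrt{2i-1}}{8i^2}.$$
Concavity of the square root gives $x_{i-1}\ge(2i-2)^{-1/2}$, while $\mu_i/2<(2i-1)^{-1/2}$. Thus both $\mu_i/2-x_i$ and $x_{i-1}-\mu_i/2$ are $\Omega(T^{-3/2})$. For the ballast, $0.9\mu_T-\mu_i/2\ge0.4\mu_T$.

The sequence $x_i$ is decreasing, and $T\epsilon=\kappa\lambda T^{-2}$. For small $\kappa$, the middle centroid therefore owns exactly the ticks $i,\dots,3T$ on both sides. The other clock points go to the outer centroid on their side. Again the owner wins by $\Omega(\epsilon^2)$.

**The update.** The outer centroids move to their positions in state $i-1$. The middle centroid owns $2(3T-i+1)$ ticks, whose positions sum to $E_i$. It also owns $W_a$ surface points, whose mean lies on the track at position $\beta_i\epsilon_a$. By (1), it moves to position $\beta_{i-1}\epsilon_a$.

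Induction shows that switch $e$ has bit $r_e\gamma_e(t)$ in iteration $t$, which gives the sets $K(t,z)$. The outer centroids move in every iteration, so the run does not stop early.

**Rounding.** Spreading and rounding move each point and initial centroid by $O(\epsilon^3)$. While the partitions agree with those above, the means also move by $O(\epsilon^3)$. Squared distances inside a copy then change by $O(\epsilon^3)$, which is below the winning margin for small $\kappa$. By induction, all $T$ partitions are unchanged. ∎

### A.2 Expansion constants

We prove Lemma 3. Rounding changes distances within $S$, and within $C$, by factors between $\frac12$ and $2$. It therefore preserves bounded expansion, and we count after spreading but before rounding. Put $\zeta'=\lambda T^{-3/2}$. Up to constant factors, balls of radius $R$ have the following sizes.

| Center and set | $R\le1/n$ | $1/n\le R\le1$ | $R\ge1$ |
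|---|---|---|---|
| surface point, in $S$ | $\min\{w,1+R/\zeta\}$ | $w(nR)^h$ | $wn^h\min\{g,R\}$ |
| clock point, in $S$ | $\min\{T,1+R/\zeta'\}$ | $TnR$ | $wn^h\min\{g,R\}$ |
| centroid, in $C$ | $1$ | $nR$ | $n\min\{g,R\}$ |

For small radii, the points sharing $(\mathbf j,z)$ form $2^{h-1}$ progressions of $w$ points with step $\zeta$. A clock consists of four sequences of $\Theta(T)$ points with gaps $\Theta(\zeta')$. Distinct groups of either kind are $\Omega(1/n)$ apart, as are centroids that do not share a track.

For intermediate radii, the parametrization of the surface by $h-1$ angles and a height is bi-Lipschitz, because $\rho$ is Lipschitz with values in $[\frac12,2]$. The surface groups thus form an $h$-dimensional grid of spacing $\Theta(1/n)$. The clocks and centroids follow one-dimensional grids of that spacing on the circles and the axis. The surface, the circles and the axis are $\Omega(1)$ apart, so a ball meets two of them only when $R=\Omega(1)$.

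For $R=\Omega(1)$, we use that the surface and each circle carry $\Theta(wn^h)$ points, while the axis and each circle carry $\Theta(n)$ centroids. The copies are evenly spaced on a line, which gives the last column.

Each row grows by a factor of at most $2^h$ when $R$ doubles. Hence $c_q,c_k=O(1)$.

Now add a data point $p$ to $C$. Counts around a centroid change by a factor of at most two. Around $p$, if $R\le8h$, the doubled ball has $O(n)$ points. If $R>8h$, take a centroid $y$ in the same copy. Then $B(y,R/2)\subseteq B(p,R)$ and $B(p,2R)\subseteq B(y,4R)$, so the ratio is $O(1)$. Hence $c_{qk}=O(n)$. ∎

### A.3 Runtime of the matching algorithm

We prove Theorem 3 by combining candidate filtering, as in Pelleg and Moore (1999), with range searching. Stopping at about $k/c_{qk}$ cells is similar in spirit to Har-Peled and Kumar (2014). We use two published facts in fixed dimension.

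- After polynomial preprocessing of $N$ hyperplanes, the face of their arrangement containing a query point can be found in $O(\log N)$ time (Dobkin and Lipton, 1976).
- An intersection of $\ell$ halfspaces in $\mathbb R^{d+1}$ has $O(\ell^h)$ faces (McMullen, 1970), and these can be computed in $O(\ell\log\ell+\ell^h)$ time (Chazelle, 1993).

**Preprocessing.** The signs of an affine function on $S$ correspond to a face in an arrangement of $N$ hyperplanes in $\mathbb R^{d+1}$. A relatively open simplex of any dimension is described by $d+1$ sign conditions. For every $(d+1)$-tuple of faces and signs, tabulate the count and sum of the selected points. The table has polynomial size and answers a simplex query with one stored sum in $O(\log N)$ time.

Also build a quadtree of the nonempty cubes, with half-integer corners and unit cubes as leaves. Its depth is $O(\log N)$.

**Candidate lists.** Let $f(x)$ be the distance from $x$ to $C$. For a cube $Q$ with center $x$ and diameter $\Delta$, put
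$$\Lambda(Q)=\{y\in C:\|y-x\|\le f(x)+\Delta\}.$$
By the triangle inequality, this list contains every nearest centroid of every point of $Q$. A child has diameter $\Delta/2$ and center at distance $\Delta/4$ from $x$. Its list is therefore contained in $\Lambda(Q)$, and is found by scanning $\Lambda(Q)$.

Suppose we know a number $\hat c\in[c_{qk},2c_{qk}]$. Call $Q$ *heavy* if $|\Lambda(Q)|\ge\hat c$, and *light* otherwise. Descend from the root through heavy cubes. At a heavy leaf, assign its one point by scanning the list.

**Light cubes.** At a light cube, compute the Voronoi diagram of $\Lambda(Q)$ inside $Q$. It is the projection of a polyhedron in $\mathbb R^{d+1}$ with $O(\hat c)$ facets. Symbolically subtracting $\xi^i$ from the squared distance to centroid $i$, for an infinitesimal $\xi>0$, implements the tie rule and makes the polyhedron simple.

A bottom-vertex triangulation gives $O(\hat c^h)$ disjoint relatively open simplices, and the data in each have one owner. Query each simplex and add the result to that owner. This takes $O(\hat c^h\log N)$ time.

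**Counting cubes.** If $p\in S$ and $f(p)>0$, fewer than $c_{qk}$ centroids are at distance less than $2f(p)$ from $p$. This follows by doubling balls in $C\cup\{p\}$ that contain only $p$.

Suppose $f(x)>5\Delta/2$, and take $p\in S\cap Q$. Every $y\in\Lambda(Q)$ satisfies
$$\|y-p\|\le f(x)+\tfrac32\Delta<2f(x)-\Delta\le2f(p),$$
so $Q$ is light. A heavy cube therefore has its whole list within $7\Delta/2$ of its center. It follows that each centroid occurs in $O(1)$ heavy lists per level.

The heavy lists thus have total length $O(k\log N)$. Since $\hat c=O(k)$, the algorithm visits $O((k/\hat c)\log N)$ cubes, and takes $O(k\hat c^{h-1}\log^2N)$ time.

The procedure is correct for any $\hat c$. Try $\hat c=2,4,8,\dots$, abandoning a trial when it exceeds this time bound. The budgets grow geometrically, which proves the theorem. ∎

For $d=2$, treating the root as light gives $O(k)$ simplices and $O(k\log N)$ time.

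### A.4 Single trees

**Proof of Theorem 4(a).** Choose a uniformly random coordinate and a uniform $\theta\in[0,1)$. Space $k$ centroids evenly on a line in that direction, with consecutive bisectors at $(i+\theta)n/(k-1)$ for $0\le i\le k-2$. Any two grid points are separated with probability at least $\frac1d\min\{1,(k-1)/n\}$.

Given a hierarchy, order $S$ so that each of its sets is an interval. Its cost exceeds the number of consecutive pairs with different owners. Summing the probability over the $N-1$ pairs proves the claim. ∎

For part (b), call a partition of $S$ *convex* if its parts have disjoint convex hulls. Partitions by owner are convex, since the tie rule gives disjoint convex regions. The next lemma uses a sampling argument of the kind in Gärtner and Welzl (2001).

**Lemma 4.** *Take a random convex partition with $\bar k$ parts in expectation, and let $\delta(p,q)$ be the probability that it separates $p$ and $q$. Every $P\subseteq S$ with $\ell\ge2$ points contains distinct $p,q$ with $\delta(p,q)\le32d\bar k\ell^{-1/d}$.*

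*Proof.* Let $t\ge0$ be the largest integer with $(1+t\bar k)^d\le\ell/2$. Draw $t$ independent partitions. For $p\in P$, intersect the hulls of the $t$ parts containing $p$, and let $v(p)$ be the point of least norm in the intersection. An intersection of no hulls is $\mathbb R^d$.

At most $d$ of the hulls already determine $v(p)$. If $v(p)=0$, none are needed. Otherwise, apply Helly's theorem to the hulls and the open ball of radius $\|v(p)\|$ about the origin. A subfamily of at most $d+1$ sets has empty intersection, and it includes the ball because all the hulls contain $p$. The number $X$ of distinct values $v(p)$ therefore satisfies
$$\mathbb EX\le\sum_{i\le d}\binom ti\bar k^i\le(1+t\bar k)^d\le\ell/2.$$

Let $\eta(p)$ be the probability that, in a fresh partition, the hull of the part containing $p$ misses $v(p)$. Among $t+1$ partitions, at most $d$ can change the point of least norm when deleted. By symmetry, $\mathbb E\eta(p)\le d/(t+1)$.

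Let $Y$ count the points with $\eta(p)>4d/(t+1)$. Markov's inequality gives $\mathbb EY\le\ell/4$, so some outcome has $X+Y<\ell$. In that outcome, two points $p,q$ not counted by $Y$ have $v(p)=v(q)$.

If both of their hulls in a fresh partition contain this common point, they lie in the same part. Hence $\delta(p,q)\le8d/(t+1)$. Maximality of $t$ gives $(\ell/2)^{1/d}<2(t+1)\bar k$, and the bound follows. ∎

**Proof of Theorem 4(b).** We follow the outline of Chazelle and Welzl (1989), with Lemma 4 as the packing bound. Fix a distribution on convex partitions. Repeatedly join the $\delta$-closest remaining pair and delete one of its points. This gives a spanning tree of total $\delta$-length at most
$$\sum_{\ell=2}^N32d\bar k\ell^{-1/d}=O(\bar kN^{1-1/d}).$$
Since $\delta$ obeys the triangle inequality, a depth-first order of the tree has length at most $A\bar kN^{1-1/d}$, for a constant $A$.

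Consider the finite game in which one player picks an order of $S$ and the other picks a convex partition $\pi$. The payoff is the number of consecutive pairs separated by $\pi$, minus $A|\pi|N^{1-1/d}$. Against every distribution on partitions, we have found an order with expected payoff at most zero. By the minimax theorem, one distribution on orders achieves this against every $\pi$.

Draw an order from that distribution and build a balanced binary tree on it. Any fixed $k$ centroids cut the order into $O(kN^{1-1/d})$ single-owner intervals in expectation. Each interval is a disjoint union of $O(\log N)$ nodes. The singletons always give cost at most $N$. ∎
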